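# Packing of arborescences with non-matroidal restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Király and Szigeti solved a general arborescence packing problem in which the arcs used to enter each vertex must be independent in a matroid. We ask whether these matroids can be replaced by other set families. Fix a family of $k$-element sets that is not the set of bases of a matroid. We prove that finding a minimum weight packing of $k$ spanning arborescences restricted by this family is NP-hard. For $k\ge4$, it is already NP-complete to decide whether some such packing contains a prescribed set of arcs. For two arborescences without weights the boundary lies elsewhere: the problem is polynomial if the family, viewed as a graph, has no induced $2K_2$, and NP-complete otherwise. The polynomial case comes from an extension of the matroid-based case of the theorem of Király and Szigeti.

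## 1 Introduction

Let $D=(V+s,A)$ be a digraph with root $s$. A **packing** is a set of arc-disjoint subgraphs. Edmonds [6] characterized the digraphs that have a packing of $k$ spanning $s$-arborescences. Such a packing enters every vertex of $V$ by exactly $k$ arcs. Suppose that each $v\in V$ has a family $\mathcal F_v$ of $k$-element sets of arcs entering $v$. We call the packing **restricted** if

$$\text{the arcs of the packing that enter } v \text{ form a member of } \mathcal F_v \text{ for every } v\in V. \tag{1}$$

Frank [9] and Bernáth and T. Király [2] solved the **matroid-restricted** case, where each $\mathcal F_v$ is the set of bases of a matroid. Cs. Király and Szigeti [12] combined this constraint with a second matroid on the arcs leaving $s$, as in the matroid-based packings of [4], and with reachability. They left the weighted problem open, and it was solved by Király, Szigeti and Tanigawa [13].

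All these results assume that the restriction at a vertex is a matroid. We study whether this assumption is needed. If $k$ is unbounded, hardness is easy to obtain: one vertex already encodes matroid intersection [12], so a second matroid at that vertex encodes the intersection of three matroids. For fixed $k$ this argument gives nothing. Moreover, arbitrary restrictions on spanning arborescences are easy when $k=1$ or when $D$ is acyclic.

We fix one family $\mathcal F$ of $k$-element sets and allow each vertex either no restriction or a copy of $\mathcal F$, possibly with some elements deleted. Assuming $\mathrm P\ne\mathrm{NP}$, we obtain the following exact boundaries.

| Problem | Range | Polynomial if and only if |
|---|---|---|
| minimum weight | every $k$ | $\mathcal F$ is the set of bases of a matroid |
| existence with prescribed arcs | $k\ge4$ | $\mathcal F$ is the set of bases of a matroid |
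| existence, with or without prescribed arcs | $k=2$ | the graph $\mathcal F$ has no induced $2K_2$ |

The lower bounds use neither a matroid at the root nor reachability, so they also apply to the more general models of [12]. Prescribed arcs are implicit there: requiring an arc $e$ amounts to replacing a matroid $\mathcal M$ by $(\mathcal M/e)\oplus e$, which is one of the two reduction steps in the proof of [12]. Prescribed arcs cannot be omitted from the second row, since for every $k\ge2$ we give a non-matroidal family whose plain existence problem is polynomial. The unweighted classification for $k=3$ remains open.

Other non-matroidal constraints have been studied before. Darmann, Pferschy, Schauer and Woeginger [3] showed that the minimum spanning tree problem is NP-hard when the conflicts between edges form disjoint paths of length two. Their conflicts may involve arbitrary edges, whereas ours involve only arcs with a common head. Szeider [16] proved a dichotomy of a similar form for undirected paths with forbidden transitions. Nutov [15] gave approximation algorithms for rooted connectivity with weighted degree bounds. In Section 7 we show that meeting weighted in-degree bounds exactly is polynomial for $k=2$ and NP-complete for $k\ge4$.

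## 2 Definitions

Digraphs may have parallel arcs but no loops, and no arc enters $s$. Paths are directed and simple. Arcs leaving $s$ are **root arcs**. For $X\subseteq V$, we write $\partial(X)$ for the set of arcs entering $X$ and $\partial_s(X)$ for the root arcs among them. Matroids in the input are given by rank oracles.

A **$k$-family** on a finite set $E$ is a non-empty set $\mathcal F$ of $k$-element subsets of $E$. It is **matroidal** if it is the set of bases of a matroid. For $E'\subseteq E$, let $\mathcal F[E']$ consist of the members contained in $E'$. A 2-family is a graph on $E$. It is **$2K_2$-free** if no four vertices induce exactly two disjoint edges.

An **$\mathcal F$-instance** is a rooted digraph in which some vertices are **labelled**: the arcs entering such a vertex carry distinct labels from $E$. At a labelled vertex, $\mathcal F_v$ consists of the arc sets whose labels form a member of $\mathcal F$. At an unlabelled vertex, it consists of all $k$-element subsets of $\partial(v)$. A **solution** is a set $B\subseteq A$ such that $B\cap\partial(v)\in\mathcal F_v$ for every $v\in V$ and

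$$|B\cap\partial(X)|\ge k\quad\text{for all }\emptyset\ne X\subseteq V. \tag{2}$$

By Theorem 3.1 below, the solutions are the arc sets of the restricted packings of $k$ spanning $s$-arborescences. We consider three problems on $\mathcal F$-instances.

1. $\mathrm{Pack}(\mathcal F)$: is there a solution?
2. $\mathrm{Ext}(\mathcal F)$: is there a solution containing a given set of **prescribed** arcs?
3. $\mathrm{Min}(\mathcal F)$: given non-negative integer arc weights, find a solution of minimum weight, if a solution exists.

Let $\mathcal M_1$ be a matroid of rank $k$ on the root arcs. A packing of $s$-arborescences, not necessarily spanning, is **$\mathcal M_1$-based** if, for every $v\in V$, the first arcs of the $s$–$v$ paths in the arborescences containing $v$ form a base of $\mathcal M_1$. Such a packing again enters every vertex of $V$ by $k$ arcs, so (1) applies to it. If $\mathcal M_1$ is uniform, the arc sets of the restricted $\mathcal M_1$-based packings are exactly the solutions.

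The next two notions describe hard and easy families.

A **switch** of $\mathcal F$ consists of members $I,J\in\mathcal F$ and two-element sets $P\subseteq I$ and $Q\subseteq J$ such that no member of $\mathcal F[I\cup J]$ meets both $P$ and $Q$. In particular, $P\cap J=Q\cap I=\emptyset$. For $k=2$, a switch is an induced $2K_2$.

Let $\mathcal M$ be a loopless matroid of rank $k$. A set $\mathcal F$ of bases of $\mathcal M$ is **dense in $\mathcal M$** if every loopless matroid of rank $k$ on the same ground set that shares a base with $\mathcal M$ has a base in $\mathcal F$. A $k$-family $\mathcal F$ is **hereditarily dense** if every non-empty $\mathcal F[E']$ is dense in some matroid on the union of its members. Matroidal families are hereditarily dense.

## 3 Results

We first state the known results that we use.

**Theorem 3.1** ([6]). *A rooted digraph has a packing of $k$ spanning $s$-arborescences if and only if $|\partial(X)|\ge k$ for all $\emptyset\ne X\subseteq V$.*

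**Theorem 3.2** ([5]). *Two matroids on $E$ with rank functions $r$ and $r'$ have a common independent set of size $k$ if and only if $r(J)+r'(E-J)\ge k$ for all $J\subseteq E$.*

Given matroids $\mathcal M_1=(\partial(V),r_1)$ and $\mathcal M_v=(\partial(v),r_v)$ for $v\in V$, put

$$b(X,F)=r_1(F)+\sum_{v\in X}r_v\big((\partial(X)-F)\cap\partial(v)\big)\qquad(X\subseteq V,\ F\subseteq\partial_s(X)).$$

**Theorem 3.3** ([12, Corollary 3.7 and Theorem 6.2]). *Let $\mathcal M_1$ have rank $k$. There is an $\mathcal M_1$-based packing whose arcs entering $v$ are independent in $\mathcal M_v$ for every $v\in V$ if and only if*

$$b(X,F)\ge k\quad\text{for all }\emptyset\ne X\subseteq V\text{ and }F\subseteq\partial_s(X). \tag{3}$$

*One can test (3), and find the packing if it exists, in polynomial time.*

**Theorem 3.4** ([8]). *Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.*

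**Theorem 3.5** ([10]). *A $k$-family is matroidal if and only if $|I-J|=1$ whenever its members $I$ and $J$ give adjacent vertices of the convex hull of its incidence vectors.*

Our main results are the following three dichotomies.

**Theorem 3.6.** *Let $k\ge4$ and let $\mathcal F$ be a $k$-family. Then $\mathrm{Ext}(\mathcal F)$ is polynomial if $\mathcal F$ is matroidal, and NP-complete otherwise.*

**Theorem 3.7.** *Let $k\ge1$ and let $\mathcal F$ be a $k$-family. Then $\mathrm{Min}(\mathcal F)$ is polynomial if $\mathcal F$ is matroidal, and strongly NP-hard otherwise.*

**Theorem 3.8.** *Let $\mathcal F$ be a 2-family. Then $\mathrm{Pack}(\mathcal F)$ and $\mathrm{Ext}(\mathcal F)$ are polynomial if $\mathcal F$ is $2K_2$-free, and NP-complete otherwise.*

The polynomial cases of Theorems 3.6 and 3.7 are known [9, 13]. All three lower bounds are derived from the next result.

**Theorem 3.9.** *If a $k$-family $\mathcal F$ has a switch, then $\mathrm{Pack}(\mathcal F)$ is NP-complete.*

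The polynomial case of Theorem 3.8 rests on an extension of Theorem 3.3. Call an arc **useful** if it is the last arc of a path starting at $s$. Only useful arcs can occur in an $s$-arborescence.

**Theorem 3.10.** *Let $k\ge2$ and let $D$ be a rooted digraph all of whose arcs are useful. Let $\mathcal M_1$ and $\mathcal M_v$ $(v\in V)$ be loopless matroids of rank $k$, and let $\mathcal F_v$ be dense in $\mathcal M_v$ for every $v\in V$. There is a restricted $\mathcal M_1$-based packing of $s$-arborescences if and only if (3) holds.*

Density cannot be weakened here. If a set $\mathcal F_v$ of bases of $\mathcal M_v$ is not dense, take $V=\{v\}$ and let $\mathcal M_1$ be a matroid witnessing this. Then (3) holds, but the packing does not exist.

## 4 Preliminaries

**Lemma 4.1** ([2], [12, Lemma 4.1]). *For arbitrary matroids $\mathcal M_1$ and $\mathcal M_v$ $(v\in V)$,*

$$b(X,F)+b(X',F')\ge b(X\cap X',F\cap F')+b(X\cup X',F\cup F').$$

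The next lemma verifies the solutions in all our constructions.

**Lemma 4.2.** *Suppose that $B\subseteq A$ enters every vertex of $V$ by $k$ arcs. Suppose also that, for some $h\in V$, the set $B$ contains $k$ arc-disjoint $s$–$h$ paths and every directed cycle of $B$ passes through $h$. Then (2) holds.*

*Proof.* If $h\in X$, each of the $k$ paths enters $X$. Otherwise $B$ induces an acyclic digraph on $X$. The $k$ arcs of $B$ entering a source of this digraph all enter $X$. □

The following fact is standard.

**Lemma 4.3.** *Let $\mathcal F$ be a non-matroidal $k$-family on $E$, and let $\Delta$ consist of all subsets of its members. There are $K\subseteq E$ and distinct $x,y,z\in E-K$ such that*

$$K+x,\ K+y+z\in\Delta\qquad\text{and}\qquad K+x+y,\ K+x+z\notin\Delta. \tag{4}$$

*Proof.* The augmentation axiom fails for $\Delta$. Thus there are $I,J\in\Delta$ with $|I|<|J|$ and $I+e\notin\Delta$ for all $e\in J-I$. Choose them with $|I-J|$ minimum. Since $I\not\subseteq J$, we can take $x\in I-J$ and put $K=I-x$. By minimality, $K+y\in\Delta$ for some $y\in J-I$. By minimality again, $K+y+z\in\Delta$ for some $z\in J-I-y$. This gives (4). □

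A **gadget** is an $\mathcal F$-instance in which some non-root arcs may be prescribed. Its solutions are required to contain these arcs. The gadget **realizes** a $k$-family $\mathcal G$ on its root arcs if the sets of root arcs of its solutions are exactly the members of $\mathcal G$. In particular, every solution has exactly $k$ root arcs.

**Lemma 4.4.** *If a gadget realizes $\mathcal G$, then $\mathrm{Pack}(\mathcal G)$ reduces polynomially to $\mathrm{Ext}(\mathcal F)$. If the gadget has no prescribed arcs, then $\mathrm{Pack}(\mathcal G)$ reduces to $\mathrm{Pack}(\mathcal F)$.*

*Proof.* Replace a labelled vertex $v$ of a $\mathcal G$-instance by a copy $Z$ of the gadget without its root. Each arc entering $v$ takes the place of the root arc named by its label, and the remaining root arcs are omitted. The arcs leaving $v$ now leave a fixed vertex of $Z$. It suffices to show that one such replacement preserves the answer.

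Take a solution after the replacement. Its arcs with head in $Z$ give a solution of the gadget, by (2) for the subsets of $Z$. Hence its arcs entering $Z$ form a member of $\mathcal G$. Contracting $Z$ preserves (2) and gives a solution of the original instance.

Conversely, take a restricted packing $T_1,\dots,T_k$ in the original instance, and a solution of the gadget whose root arcs correspond to the $k$ arcs of the packing entering $v$. By Theorem 3.1, this solution splits into $k$ spanning arborescences. Each contains exactly one root arc. In every $T_i$, replace $v$ by the arborescence whose root arc corresponds to the arc of $T_i$ entering $v$. This gives the required packing. □

## 5 The proofs

The problems $\mathrm{Pack}(\mathcal F)$ and $\mathrm{Ext}(\mathcal F)$ are clearly in NP. This section proves the lower bounds and Theorem 3.10. The polynomial cases are treated in Section 6.

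### 5.1 Proof of Theorem 3.9

We reduce from the problem of Theorem 3.4. The two paths will be distinguished by letting one of them carry two units of flow, a device familiar from hardness proofs for flows on few paths (see [1]).

Let $(H,s_1,t_1,s_2,t_2)$ be an instance. Delete the arcs entering $s_1$ or $s_2$ and the vertices not reachable from $\{s_1,s_2\}$. We may assume that $t_1$ and $t_2$ remain. While a vertex $v$ has in-degree at least three, redirect two of its entering arcs to a new vertex and add an arc from that vertex to $v$. Finally, double every arc that is the only one entering its head. The answer is unchanged, and every vertex other than $s_1,s_2$ now has in-degree two.

Let $(I,J,P,Q)$ be a switch. We construct an $\mathcal F$-instance on $V=V(H)+h$. There are three unlabelled vertices, each of in-degree $k$:

- $s_1$ receives one arc from $s$ and $k-1$ arcs from $h$;
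- $s_2$ receives one arc from $s$, one from $t_1$ and $k-2$ from $h$;
- $h$ receives $k-2$ arcs from $s$ and two from $t_2$.

Every other vertex $v$ is labelled and receives one arc for each label in $I\cup J$. Let $pv$ and $qv$ be the two arcs of $H$ entering $v$. The arcs with labels in $P$ come from $p$, those with labels in $Q$ come from $q$, and all the others come from $h$.

Suppose that $H$ contains the two disjoint paths. Extend them to a spanning branching of $H$ with roots $s_1$ and $s_2$. At a labelled vertex $v$, choose $I$ if the branching uses $pv$, and $J$ if it uses $qv$. Then $v$ receives two arcs from its parent and $k-2$ arcs from $h$. Choose all arcs entering $s_1$, $s_2$ and $h$.

Since $t_1$ lies in the component of the branching rooted at $s_1$, every directed cycle of chosen arcs passes through $h$. There are $k$ arc-disjoint $s$–$h$ paths, namely the $k-2$ direct arcs and

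$$s,s_2,\dots,t_2,h\qquad\text{and}\qquad s,s_1,\dots,t_1,s_2,\dots,t_2,h.$$

By Lemma 4.2, we have a solution.

Conversely, let $B$ be a solution. At a labelled vertex $v$, the labels used by $B$ miss $P$ or miss $Q$. Hence $v$ has an in-neighbour $\pi(v)$ in $H$ such that every arc of $B$ entering $v$ comes from $\pi(v)$ or from $h$. For $i=1,2$, let $W_i$ be the set of vertices in the sequence $t_i,\pi(t_i),\pi(\pi(t_i)),\dots$, which stops if it reaches $s_1$ or $s_2$. Thus $W_i$ contains at most one of $s_1,s_2$.

If $s_2\notin W_2$, then $B$ enters $W_2+h$ only by the $k-2$ arcs $sh$ and possibly by $ss_1$, contradicting (2). So $s_2\in W_2$. If $s_1\notin W_1$, then $B$ enters $(W_1\cup W_2)+h$ only by the $k-2$ arcs $sh$ and by $ss_2$, again contradicting (2). So $s_1\in W_1$.

The two sequences iterate the same map and end at different vertices, so they are disjoint. Read backwards, they are the required paths of $H$. □

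### 5.2 The lower bounds in Theorems 3.6–3.8

The lower bound in Theorem 3.8 follows at once, since an induced $2K_2$ is a switch.

For Theorem 3.7, let $\mathcal F$ be non-matroidal. By Theorem 3.5, the convex hull of $\mathcal F$ has an edge whose ends $I,J$ satisfy $|I-J|\ge2$. Fix an integer vector $\omega$ on $E$ whose minimizers in $\mathcal F$ are exactly $I$ and $J$. All members have the same size, so we may assume $\omega\ge0$.

The family $\{I,J\}$ has a switch, so $\mathrm{Pack}(\{I,J\})$ is NP-complete. Take an instance of it with $n$ labelled vertices and view it as an $\mathcal F$-instance. Give each labelled arc the $\omega$-value of its label, and every other arc weight zero. The solutions of weight at most $n\,\omega(I)$ are exactly the solutions of the original instance. The weights are bounded by a constant, so $\mathrm{Min}(\mathcal F)$ is strongly NP-hard.

For Theorem 3.6, we build a switch in two steps. Let $C$ be a set of $k-2$ elements, let $a,b,c,d$ be four further elements, and put

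$$\mathcal P_k=\{C+a+b,\ C+b+c,\ C+c+d\}.$$

In both gadgets below, the labelled vertices are $u$ and $u'$. We name an arc entering $u$ by its label, and add a prime for the corresponding arc entering $u'$.

**Claim 5.1.** *Let $k\ge3$, and suppose that $\mathcal F$ satisfies (4). Then $\mathrm{Pack}(\mathcal P_k)$ reduces to $\mathrm{Ext}(\mathcal F)$. If $K=\emptyset$, it reduces to $\mathrm{Pack}(\mathcal F)$.*

*Proof.* Take $V=\{u,u',m,h\}$ with the following arcs.

- The vertex $m$ receives one root arc and $k-1$ arcs from $h$.
- The vertex $h$ receives $k-3$ root arcs, two arcs from $u$ and two from $u'$.
- Each of $u,u'$ receives one arc for every label in $E$. The arcs $x,z,x',z'$ are root arcs, the arcs $y,y'$ come from $m$, and all the others come from $h$.

Prescribe the arcs with labels in $K$. Let $C$ be the set of the $k-2$ root arcs entering $m$ or $h$.

By (4), a solution contains at most one of $x,z$ and at most one of $x',z'$. By (2), it contains at least $k$ root arcs. Hence it contains $C$ and exactly one arc of each pair. If it contains both $x$ and $x'$, then by (4) it contains neither $y$ nor $y'$. It then enters $\{u,u',h\}$ by only $k-1$ arcs, which is impossible.

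The other three combinations occur. By (4), there are $I,J\in\mathcal F$ containing $K$ whose intersections with $\{x,y,z\}$ are $\{x\}$ and $\{y,z\}$, respectively. Choose $J$ at $u'$, either $I$ or $J$ at $u$, and all arcs entering $m$. At $h$, choose its root arcs, one arc from $u$ and both arcs from $u'$. The $k-3$ arcs $sh$ and the paths $suh$, $su'h$ and $smu'h$ are arc-disjoint, so Lemma 4.2 applies. The remaining combination is symmetric.

Thus the gadget realizes $\{C+x+z',\ C+z'+z,\ C+z+x'\}$, a copy of $\mathcal P_k$. Lemma 4.4 completes the proof. □

**Claim 5.2.** *For $k\ge4$, the problem $\mathrm{Pack}(\mathcal P_k)$ is NP-complete.*

*Proof.* We construct a $\mathcal P_k$-instance on $V=\{u,u',m,m',h\}$ with no prescribed arcs.

- Each of $m,m'$ receives one root arc and $k-1$ arcs from $h$.
- The vertex $h$ receives $k-4$ root arcs, two arcs from $u$ and two from $u'$.
- The arcs $a,d,a',d'$ are root arcs. The arcs $b,c'$ come from $m$, and the arcs $c,b'$ come from $m'$. The arcs with labels in $C$ come from $h$.

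Let $R$ be the set of the $k-2$ root arcs entering $m$, $m'$ or $h$. No member of $\mathcal P_k$ contains both $a$ and $d$. As before, every solution therefore contains $R$, exactly one of $a,d$ and exactly one of $a',d'$.

A solution containing $a$ and $d'$ uses $b$ and $c'$, and so uses no arc leaving $m'$. It enters $V-m'$ by only $k-1$ arcs, which is impossible. The combination $d,a'$ is excluded in the same way by $V-m$.

Now choose $C+a+b$ at both $u$ and $u'$, and all arcs entering the other vertices. The $k-4$ arcs $sh$ and the paths $suh$, $su'h$, $smuh$ and $sm'u'h$ are arc-disjoint, so this is a solution by Lemma 4.2. The same holds for $C+c+d$, with $m$ and $m'$ interchanged.

The gadget therefore realizes $\{R+a+a',\ R+d+d'\}$. This family has a switch, and the claim follows from Theorem 3.9 and Lemma 4.4. □

Lemma 4.3 and Claims 5.1 and 5.2 give the lower bound in Theorem 3.6. □

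### 5.3 Proof of Theorem 3.10

We delete entering arcs one vertex at a time, as in Lovász's work on rooted connectivity [14]. Besides (3), we must preserve the usefulness of all remaining arcs, and for this we use dominators. When $k=2$ and all the matroids are uniform, the low-high orders of Georgiadis and Tarjan [11] offer another route.

**Necessity:** The members of $\mathcal F_v$ are independent in $\mathcal M_v$, so (3) follows from Theorem 3.3.

**Sufficiency:** We use induction on $|A|$. Density implies that no $\mathcal F_v$ is empty. If every vertex of $V$ has in-degree $k$, then $\mathcal F_v=\{\partial(v)\}$ for all $v$, and Theorem 3.3 applies. Otherwise, fix a vertex $v$ of in-degree greater than $k$.

On a fixed $s$–$v$ path, let $w$ be the last vertex other than $v$ that lies on all $s$–$v$ paths. Possibly $w=s$. Then

(i) every $s$–$w$ path avoids $v$;

(ii) for every $z\in V-\{v,w\}$, some $w$–$v$ path avoids $z$.

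Indeed, a path violating (i) would contain an $s$–$v$ path avoiding $w$. A vertex violating (ii) would lie on all $s$–$v$ paths, and after $w$ on the fixed one.

Call $(X,F)$ a **cut** if $v\in X\subseteq V-w$ and $F\subseteq\partial_s(X)$. For a cut and $z\in X$, write $Y_z=(\partial(X)-F)\cap\partial(z)$. Define

$$b^*(X,F)=r_1(F)+\sum_{z\in X-v}\min\{k-1,\ r_z(Y_z)\},$$

$$f(J)=\min\{b^*(X,F)+|J\cap Y_v| : (X,F)\text{ is a cut}\}\qquad(J\subseteq\partial(v)).$$

**Claim 5.3.** *The function $f$ is the rank function of a loopless matroid.*

*Proof.* Clearly $f$ is non-negative, integer-valued and monotone. The cut $(\{v\},\emptyset)$ gives $f(J)\le|J|$.

Apply Lemma 4.1 with $\mathcal M_z$ truncated to rank $k-1$ for $z\ne v$ and with a matroid of rank zero at $v$. This shows that $b^*$ is submodular. An arc $e=uv$ contributes $\alpha(1-\beta)$ to $|J\cap Y_v|$, where $\alpha$ indicates $e\in J$, and $\beta$ indicates $e\in F$ if $u=s$ and $u\in X$ otherwise. The function $\alpha(1-\beta)$ is submodular on $\{0,1\}^2$. Hence the expression minimized in $f$ is jointly submodular in $(X,F,J)$. Cuts are closed under intersection and union, so $f$ is submodular.

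Finally, let $e\in\partial(v)$ and let $(X,F)$ be a cut. A path from $s$ ending in $e$ has an arc entering $X$. This arc belongs to $F$, or belongs to some $Y_z$ with $z\ne v$, or is $e$ and belongs to $Y_v$. The given matroids are loopless and $k\ge2$, so in each case $b^*(X,F)+|\{e\}\cap Y_v|\ge1$. □

**Claim 5.4.** *This matroid and $\mathcal M_v$ have a common independent set of size $k$.*

*Proof.* Let $J\subseteq\partial(v)$, and let $(X,F)$ attain $f(J)$. Then

$$f(J)+r_v(\partial(v)-J)\ge b^*(X,F)+r_v(Y_v). \tag{5}$$

If $r_z(Y_z)\le k-1$ for all $z\in X-v$, the right-hand side equals $b(X,F)$, which is at least $k$.

Otherwise, some $z\in X-v$ contributes $k-1$ to $b^*(X,F)$. By (ii), a $w$–$v$ path avoids $z$. Since $w\notin X$, it enters $X$ by an arc whose head is not $z$. This arc makes another term on the right-hand side of (5) positive. So that side is again at least $k$, and Theorem 3.2 applies. □

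The truncation of this matroid to rank $k$ is loopless and shares a base with $\mathcal M_v$. By density, there is $J\in\mathcal F_v$ with $f(J)=k$. Obtain $D'$ by deleting $\partial(v)-J$. Restrict the matroids to the remaining arcs, and let $b'$ be the resulting function $b$.

**Claim 5.5.** *Condition (3) holds in $D'$.*

*Proof.* Consider a pair $(X,F)$ in $D'$. If $v\notin X$, then $b'(X,F)=b(X,F)$. If $v\in X$ and $w\notin X$, then $(X,F)$ is a cut and $b'(X,F)\ge f(J)=k$.

Suppose that $v,w\in X$. The packing in $D$ given by Theorem 3.3 contains $k$ arc-disjoint $s$–$w$ paths whose first arcs form a base of $\mathcal M_1$. By (i), these paths lie in $D'$. At most $r_1(F)$ of them start with an arc of $F$, and each of the others contains an arc of $\partial(X)-F$. These arcs are distinct and form an independent set of $\bigoplus_z\mathcal M_z$. Hence $b'(X,F)\ge k$. □

**Claim 5.6.** *Every arc of $D'$ is useful in $D'$.*

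*Proof.* Let $yz$ be an arc of $D'$, and take an $s$–$y$ path in $D-z$. If it avoids $v$, it lies in $D'$ and we are done. Otherwise it passes through $w$ and then $v$, so $z\notin\{v,w\}$. Its parts before $w$ and after $v$ lie in $D'$. It therefore suffices to find a $w$–$v$ path in $D'-z$.

Suppose that there is none. Let $X$ consist of $z$ and all vertices from which $v$ is reachable in $D'-z$. Then $w\notin X$. Also $s\notin X$, because every $s$–$v$ path contains $w$. Thus $(X,\emptyset)$ is a cut. Every arc of $D'$ entering $X$ has head $z$, so this cut gives $f(J)\le k-1$, a contradiction. □

Claim 5.5, with $X=V$ and $F$ the set of all remaining root arcs, shows that the restriction of $\mathcal M_1$ still has rank $k$. The family $\{J\}$ is dense in the free matroid on $J$. By Claims 5.5 and 5.6, the induction hypothesis applies to $D'$, and the packing it provides is restricted in $D$. □

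## 6 Algorithmic aspects

For matroidal $\mathcal F$, the problem $\mathrm{Min}(\mathcal F)$ is solved by weighted matroid intersection [7, 9, 13]. Giving weight zero to the prescribed arcs and weight one to all others also solves $\mathrm{Ext}(\mathcal F)$, since all solutions have the same size. This completes the proofs of Theorems 3.6 and 3.7.

**Theorem 6.1.** *Fix $k\ge2$ and a hereditarily dense $k$-family $\mathcal F$. Given an $\mathcal F$-instance and a matroid $\mathcal M_1$ of rank $k$ on its root arcs, one can find a restricted $\mathcal M_1$-based packing, or decide that none exists, in polynomial time. For $k=2$, the same holds when arbitrary $2K_2$-free graphs $\mathcal F_v$ are part of the input.*

*Proof.* Repeatedly delete an arc that is a loop of $\mathcal M_1$, is not useful, or lies in no member of the family at its head. With each deleted arc, discard the members containing it. No required packing is lost. If some $\mathcal F_v$ becomes empty or the rank of $\mathcal M_1$ drops, there is no packing.

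Otherwise, each $\mathcal F_v$ is dense in a matroid $\mathcal M_v$ on the remaining arcs entering $v$. At an unlabelled vertex this is the uniform matroid. At a labelled vertex it can be read from a finite table that depends only on $\mathcal F$.

For the second statement, note that the remaining graph $\mathcal F_v$ is $2K_2$-free and has no isolated vertex, so it is connected. A loopless matroid of rank two has at least two parallel classes, and some edge of a connected graph joins two of them. Thus $\mathcal F_v$ is dense in the uniform matroid of rank two.

In both cases Theorem 3.10 applies, and we test (3) by Theorem 3.3. If (3) holds, process the vertices one at a time. At $v$, try each of the at most $|A|^k$ members $J\in\mathcal F_v$, and keep one for which deleting $\partial(v)-J$ preserves (3) and the usefulness of all arcs. Section 5.3 shows that such a member exists. Finally, apply the algorithm of Theorem 3.3 to the remaining digraph. □

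Taking $\mathcal M_1$ uniform shows that $\mathrm{Pack}(\mathcal F)$ is polynomial for every $2K_2$-free graph $\mathcal F$. Prescribing arcs entering $v$ leaves a star or no edge in $\mathcal F_v$, so $\mathrm{Ext}(\mathcal F)$ is polynomial as well. This completes the proof of Theorem 3.8.

**Corollary 6.2.** *For every $k\ge2$, there is a non-matroidal $k$-family $\mathcal F$ for which $\mathrm{Pack}(\mathcal F)$ is polynomial.*

*Proof.* Let $E=W+c+d$, where $|W|=k$ and $c,d\notin W$. Let $\mathcal F$ consist of $W$ and all $k$-element subsets containing $c$. In a member containing both $c$ and $d$, the element $c$ cannot be exchanged for any element of $W$. Hence $\mathcal F$ is not matroidal.

Suppose that $\mathcal F[E']$ is non-empty. If $c\notin E'$, it equals $\{W\}$. If $c\in E'$, it is dense in the uniform matroid of rank $k$ on $E'$, because every loopless matroid on $E'$ has a base containing $c$. So $\mathcal F$ is hereditarily dense, and Theorem 6.1 applies. □

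## 7 Concluding remarks

### 7.1 Capacities and time intervals

Two natural restrictions can be treated without prescribed arcs or a weight to minimize.

**Corollary 7.1.** *Consider packings of $k$ spanning $s$-arborescences for fixed $k$.*

*(a) Suppose that arcs have sizes, and the total size of the arcs of the packing entering a vertex may not exceed its capacity. Existence is polynomial for $k=2$. It is NP-complete for $k\ge4$, even with sizes in $\{0,1,2\}$ and all capacities equal to 2.*

*(b) Suppose that arcs have closed time intervals, and the arcs of the packing entering a vertex must have pairwise disjoint intervals. Existence is polynomial for $k=2$. It is NP-complete for $k\ge3$, even with intervals of length one.*

*Proof.* (a) Given two disjoint allowed pairs, a smallest arc of the first and a smallest arc of the second form an allowed pair. So the graphs $\mathcal F_v$ are $2K_2$-free, and Theorem 6.1 applies.

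For $k\ge4$, take $x$ of size 2, $y$ and $z$ of size 1, and $k-1$ elements of size 0. The $k$-element sets of total size at most 2 satisfy (4) with $K=\emptyset$. Apply Claims 5.1 and 5.2, giving size 0 to unlabelled arcs.

(b) Given two disjoint allowed pairs, an interval that ends first among the four is disjoint from the later interval of each pair. So the graphs $\mathcal F_v$ are again $2K_2$-free.

For $k\ge3$, take the intervals $[i,i+1]$ for $i=1,\dots,6$, and $k-3$ further unit intervals, each disjoint from all the others. Every allowed $k$-element set consists of the further intervals and one of the triples $135$, $136$, $146$, $246$. The first and last of these members form a switch with $P=\{3,5\}$ and $Q=\{2,4\}$. Apply Theorem 3.9, giving pairwise disjoint unit intervals to unlabelled arcs. □

### 7.2 An open question

We do not know whether Theorem 3.6 holds for $k=3$. Claim 5.1 is valid in this case, but the gadget of Claim 5.2 needs four arborescences. It would therefore suffice to prove that $\mathrm{Pack}(\mathcal P_3)$ is NP-complete. For $k\ge3$, it also remains open to classify $\mathrm{Pack}(\mathcal F)$, where no arcs are prescribed. Unless $\mathrm P=\mathrm{NP}$, Corollary 6.2 shows that matroids are not the boundary for that problem.

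## References

[1] G. Baier, E. Köhler, M. Skutella, *The k-splittable flow problem*, Algorithmica 42 (2005) 231–248.

[2] A. Bernáth, T. Király, *Blocking optimal k-arborescences*, Proc. SODA 2016, 1682–1694.

[3] A. Darmann, U. Pferschy, J. Schauer, G. J. Woeginger, *Paths, trees and matchings under disjunctive constraints*, Discrete Appl. Math. 159 (2011) 1726–1735.

[4] O. Durand de Gevigney, V.-H. Nguyen, Z. Szigeti, *Matroid-based packing of arborescences*, SIAM J. Discrete Math. 27 (2013) 567–574.

[5] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in: Combinatorial Structures and their Applications, Gordon and Breach, 1970, 69–87.

[6] J. Edmonds, *Edge-disjoint branchings*, in: Combinatorial Algorithms (R. Rustin, ed.), 1973, 91–96.

[7] J. Edmonds, *Matroid intersection*, Ann. Discrete Math. 4 (1979).

[8] S. Fortune, J. Hopcroft, J. Wyllie, *The directed subgraph homeomorphism problem*, Theoret. Comput. Sci. 10 (1980) 111–121.

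[9] A. Frank, *Rooted k-connections in digraphs*, Discrete Appl. Math. 157 (2009) 1242–1254.

[10] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, V. V. Serganova, *Combinatorial geometries, convex polyhedra, and Schubert cells*, Adv. Math. 63 (1987) 301–316.

[11] L. Georgiadis, R. E. Tarjan, *Dominator tree certification and independent spanning trees*, arXiv:1210.8303.

[12] Cs. Király, Z. Szigeti, *Reachability-based matroid-restricted packing of arborescences*, EGRES Technical Report TR-2016-19, 2016.

[13] Cs. Király, Z. Szigeti, S. Tanigawa, *Packing of arborescences with matroid constraints via matroid intersection*, Math. Program. 181 (2020) 85–117.

[14] L. Lovász, *Connectivity in digraphs*, J. Combin. Theory Ser. B 15 (1973) 174–177.

[15] Z. Nutov, *Approximating directed weighted-degree constrained networks*, Theoret. Comput. Sci. 412 (2011) 901–912.

[16] S. Szeider, *Finding paths in graphs avoiding forbidden transitions*, Discrete Appl. Math. 126 (2003) 261–273.
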